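\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\pur}{\mathfrak p}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hs}{h^\star}

\title{How Many Examples and Queries Does Valiant's Model Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model that Valiant defined in 1984, a learner sees positive examples, asks membership queries, and may not output a false positive. Hanneke, Mehrotra, Velegkas, and Zampetakis showed that, over $\zo^d$, adaptive-query compression determines the required number $M$ of examples and queries up to a polynomial. They asked for a tight characterization.

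We determine $M$ at constant accuracy and confidence up to a factor $d^{o(1)}$, for every concept class. The \emph{purification number} $\pur$ of a class is the number of membership queries needed to find an entirely positive half of a known distribution that is $90\%$ positive. We prove that $M$ is at least of order $\pur+\VC$ and at most of order $d^{o(1)}(\pur+1)+\VC$. Thus $\pur+\VC$ gives the exact polynomial exponent of the cost of learning. In contrast, any estimate based on compression size and VC dimension leaves a gap of $\Omega(d)$. We also show that our factor $d^{o(1)}$ cannot be reduced below order $\log d/(\log\log d)^2$.
\end{abstract}

\section{Introduction}
Valiant's original model of learning \cite{Val84} differs from what is now called PAC learning: the data are all positive, the learner may query labels, and errors are allowed on one side only. We use the information-theoretic formulation of Hanneke, Mehrotra, Velegkas, and Zampetakis \cite{HMVZ26}, and identify a hypothesis with its set of positive points.

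\begin{definition}[Valiant's Model]
Let $\cH$ be a nonempty class of subsets of $\zo^d$. An \emph{$(\eps,\delta)$-learner} has a membership oracle for an unknown $\hs\in\cH$ and receives independent examples from an unknown distribution $D$ with $D(\hs)=1$. For every such pair, with probability at least $1-\delta$, it must output a set $C\subseteq\hs$ with $D(C)\ge1-\eps$. We write $M(\cH)$ for the least $m+q$ such that some $(\frac1{20},\frac1{20})$-learner uses at most $m$ examples and $q$ queries.
\end{definition}

The main theorem of \cite{HMVZ26} concerns \emph{adaptive-query compression schemes}. A scheme for a set $S$ is a deterministic query tree such that, whenever the target contains $S$, so does every hypothesis consistent with the answers. Let $Q$ be the least depth that suffices for all realizable $S$. Their bounds read
\begin{equation}\label{eq:old}
 M\le\widetilde O(Qd)\qquad\text{and}\qquad Q\le O(M^2d^2).
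\end{equation}
This identifies the classes that can be learned at polynomial cost. It does not identify the polynomial, since it only places $M$ between $\sqrt Q/d$ and $Qd$. Their Open Problem~2 asks for a tight answer, for instance up to logarithmic factors, to the following question.
\begin{center}
\emph{What determines the number of examples and queries needed in Valiant's model?}
\end{center}

\subsection{Our Results}
\subsubsection{A Characterization up to Subpolynomial Factors}
Our answer uses a query problem in which there are no examples and the distribution is known.

\begin{definition}[Purification Number]\label{def:pur}
A \emph{purifier} for a distribution $\mu$ on $\zo^d$ is a randomized membership-query algorithm with the following guarantee. For every $h\in\cH$ with $\mu(h)\ge9/10$, with probability at least $9/10$ it outputs a set $C$ with
\[ C\subseteq h\qquad\text{and}\qquad\mu(C)\ge1/2. \]
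The \emph{purification number} $\pur(\cH)$ is the least $p$ such that every $\mu$ has a purifier making at most $p$ queries.
\end{definition}

Purifiers modify the weak compression schemes of \cite{HMVZ26} in two ways: they may err, and they must tolerate some negative mass. For $d\ge4$ and a sufficiently large absolute constant $c_0$, put
\[ \Gamma(d)=2^{c_0(\log d\,\log\log d)^{3/4}}=d^{o(1)}. \]

\begin{theorem}[Characterization]\label{thm:main}
Every class $\cH$ over $\zo^d$, with $p=\pur(\cH)$ and $v=\VC(\cH)$, satisfies
\[ \max\Bigl\{\frac p5,\frac{v-1}9\Bigr\}\ \le\ M(\cH)\ \le\ O\bigl(v+\Gamma(d)(p+1)\bigr). \]
Moreover, $M(\cH)=O(p+\log|\cH|+1)$.
\end{theorem}

For a sequence of classes $\cH_d$ and any exponent $c>0$, it follows that
\[ M(\cH_d)=d^{c+o(1)}\quad\Longleftrightarrow\quad\pur(\cH_d)+\VC(\cH_d)=d^{c+o(1)}. \]
When $\log|\cH|=O(p+v)$, the characterization is tight up to constants. The upper bounds are the constant-accuracy case of the next result, which counts examples and queries separately.

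\begin{theorem}[General Accuracy and Confidence]\label{thm:upper}
Let $m_0=\min\{v+\Gamma(d)(p+1),\,1+\log|\cH|\}$. For all $\eps,\delta\in(0,\frac12]$, the class $\cH$ has an $(\eps,\delta)$-learner that uses
\[ O\Bigl(\frac{m_0}\eps\log\frac{\log(1/\eps)}\delta\Bigr)\text{ examples}\qquad\text{and}\qquad
O\Bigl(p\log\frac1\eps\,\log\frac{\log(1/\eps)}\delta\Bigr)\text{ queries.} \]
\end{theorem}

In particular, a sequence of classes is learnable at cost $\mathrm{poly}(d,1/\eps,1/\delta)$ exactly when $\pur+\VC$ is polynomial in $d$. Both theorems hold on any domain with at most $2^d$ points. They are proved in Section~\ref{sec:main}.

\subsubsection{Two Separations}
A sharper analysis of compression size could not have given Theorem~\ref{thm:main}.

\begin{proposition}[Compression Size Leaves a Linear Gap]\label{prop:Q}
For all large $d$ there are classes $\mathcal A,\mathcal B$ over $\zo^d$, both of VC dimension one, with $Q(\mathcal A)=Q(\mathcal B)$, $M(\mathcal A)=\Omega(d)$, and $M(\mathcal B)=O(1)$.
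\end{proposition}

Some dependence on $d$ in Theorem~\ref{thm:main} is necessary. In fact, $M$ can be exponential in $\pur+\VC$.

\begin{theorem}[The Overhead Cannot Be Removed]\label{thm:gap}
For infinitely many $d$ there is a class $\cH$ over $\zo^d$ with $\pur(\cH)+\VC(\cH)=O(\log\log d)$ and $M(\cH)=\Omega(\log d/\log\log d)$.
\end{theorem}

Section~\ref{sec:rest} contains both proofs.

\subsection{Technical Overview}
The lower bound in Theorem~\ref{thm:main} is short. For the upper bound, the learner turns its examples into a distribution $\mu$, called the \emph{forecast}, and runs the purifier for $\mu$. Once its coins are fixed, that purifier has at most $2^p$ possible outputs. We need the forecast to be accurate on these sets, although they depend on the forecast.

\subsubsection{Challenges in Forecasting}
\paragraph{Challenge I: Purifiers Can Overfit.}
If $\mu$ is the empirical distribution, the purifier may return just the sample. Counting all possible query transcripts, as in \cite{HMVZ26}, costs $d$ bits per query. This is the factor $d$ in the first bound of \eqref{eq:old}.

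\paragraph{Challenge II: Remembering Everything Is Harmful.}
By minimax we may assume a known prior on $(\hs,D)$, but the posterior mean of $D$ can be a poor forecast. Suppose that examples are random points on the graph of a random polynomial of degree $m$ over a large field, as in Shamir's secret sharing \cite{Sha79}. After $m$ examples one field element is unknown, and almost every further example reveals it. So some set has forecast mass near $1/2$ and true mass near $0$ or $1$.

\paragraph{Challenge III: Shared Information Can Be Spurious.}
This suggests remembering only information that small groups of examples can reveal. However, a feature may be common to all observed examples and absent from new ones.

\subsubsection{Overview of the Proof}
The learner keeps a summary $W$ of its examples. A potential measures how much further information about $D$ is visible in a block of $k$ new examples, after charging for its description. If the potential is at most $k$, for a suitable $k=O(p+1)$, then an accurate forecast can be computed (Theorem~\ref{thm:forecast}).

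If the potential is large, some random variable $Y$ witnesses this. The learner cannot observe $Y$, but it can draw posterior copies of $Y$. Either many copies together form a much larger witness, which can happen only a few times because an example has $d$ bits, or a suitable collection of copies predicts new examples (Lemma~\ref{lem:blocks}). Appending this collection to $W$ lowers the potential, but only for a somewhat larger block size. We therefore start with blocks of size $d^{o(1)}k$ and work down to size $k$ (Lemma~\ref{lem:descent}).

\subsection{Takeaways, Discussion, and Open Problems}
At constant accuracy and up to a factor $d^{o(1)}$, the cost of learning in Valiant's model is the sum of two separate costs. One is the cost of PAC learning. The other is the cost of avoiding false positives under a known distribution. Our learner is not computationally efficient, and two parts of the question in \cite{HMVZ26} remain open.
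\begin{description}
\item[Open Problem 1.] Our factor is subpolynomial but not polylogarithmic. Can $\Gamma(d)$ be replaced by $\mathrm{polylog}(d)$?
\item[Open Problem 2.] Theorem~\ref{thm:upper} matches the lower bound up to $d^{o(1)}$ when $1/\eps$ and $\log(1/\delta)$ are $d^{o(1)}$. What is the complexity of each class for smaller $\eps$ and $\delta$?
\end{description}

\subsection{Related Work}
\paragraph{Positive examples and queries.}
The closest work is \cite{HMVZ26}. We use its VC lower bound and one of its example classes, and we adapt its simulation of examples by queries and its boosting procedure. Without queries, one-sided learning was characterized in \cite{Nat87,Shv90,Kiv95}. Certificates also govern exact learning with queries \cite{Heg95}, and inferring a constant fraction of the labels of a pool underlies the inference dimension of Kane, Lovett, Moran, and Zhang \cite{KLMZ17}.

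\paragraph{Adaptive data analysis.}
Accuracy on data-dependent tests is the subject of adaptive data analysis \cite{DFH15}. At constant accuracy, private multiplicative weights answers $2^K$ adaptive tests with $\widetilde O(K\sqrt d)$ examples \cite{HR10,BNS16}. The factor $\sqrt d$ is essentially necessary against an analyst who knows the distribution \cite{SU15}. Our forecasting problem is closer to the Bayesian model of Elder \cite{Eld16} and the balanced model of Nissim, Stemmer, and Tsfadia \cite{NST23}, where the analyst has no such advantage. Elder showed that posterior means can fail there, as in Challenge~II. Our application needs a bound that is both linear in $K$ and subpolynomial in $d$.

\paragraph{Information-theoretic tools.}
Our potential is an information-bottleneck objective \cite{TPB99}, in the predictive form discussed in \cite{Ale19}. Posterior copies are the device behind the non-Shannon inequality of Zhang and Yeung \cite{ZY98}. The bound involving $\log|\cH|$ uses the chain-rule argument familiar from correlation rounding \cite{RT12}.

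\section{Preliminaries}
\paragraph{Notation.}
Logarithms, entropy $H$, and mutual information $I$ are in base two. For a distribution $\nu$, we write $\nu(f)$ for the mean of a function $f$. All random variables take finitely many values.

\paragraph{Fresh examples, summaries, and copies.}
A \emph{prior} is a finitely supported law for a pair $\Theta=(\hs,D)$ with $D(\hs)=1$. Examples are \emph{fresh} if, given $\Theta$, they are i.i.d.\ from $D$ and independent of all variables introduced so far. We write $X_n$ for $n$ fresh examples.

A variable is \emph{computed from} $A$ if it results from applying a randomized map to $A$ with new coins. The map may depend on the prior. A \emph{summary} is a variable computed from examples. If $W$ is a summary and $T$ is computed from $(W,X_n)$, then $(W,T)$ is a summary that \emph{extends} $W$ using $n$ more examples.

A \emph{posterior copy} of $Y$ given $A$ is a variable $Y'$ computed from $A$ by sampling the conditional law of $Y$ given $A$. Thus $(A,Y')$ has the same law as $(A,Y)$, and drawing $Y'$ does not require observing $Y$.

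\paragraph{Information inequalities.}
If $A$ and $B$ are independent given $U$, then
\begin{equation}\label{eq:ci}
I(U;A\mid B)\le I(U,B;A)=I(U;A),\qquad\text{and so}\qquad I(U;A,B)\le I(U;A)+I(U;B).
\end{equation}
We use three known results. The conditional form of the first follows from the usual form by Jensen's inequality.

\begin{fact}[\cite{RZ16,XR17}]\label{fact:info}
Suppose that, given $B$, the points $x_1,\dots,x_n$ are i.i.d.\ with law $\nu_B$. If $(B,Y)$ determines a function $f$ whose values lie in an interval of length one, then
\[ \Bigl|\E\Bigl[\frac1n\sum_if(x_i)-\nu_B(f)\Bigr]\Bigr|\le\sqrt{I(x_1,\dots,x_n;Y\mid B)/n}. \]
\end{fact}

\begin{fact}[Uniform Convergence; see \cite{BBL05}]\label{fact:uc}
The empirical distribution $\widehat D$ of $n$ independent draws from $D$ satisfies $\E\max_{h\in\cH}|\widehat D(h)-D(h)|=O\bigl(\sqrt{(\VC(\cH)+1)/n}\bigr)$.
\end{fact}

\begin{fact}[{\cite[Theorem 3.10]{HMVZ26}}]\label{fact:vc}
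If $\eps,\delta<1/2$ and $\cH$ has an $(\eps,\delta)$-learner using at most $m$ examples and $m$ queries, then $\VC(\cH)\le9m+1$.
\end{fact}

\section{Characterization of Sample and Query Complexity}\label{sec:main}
We begin with the lower bound. Sections~\ref{sec:extract}--\ref{sec:forecast} construct the forecast for a fixed prior, and Section~\ref{sec:learn} turns it into a learner.

\subsection{Learnability Implies Purification}
\begin{lemma}\label{lem:lower}
$\pur(\cH)\le5M(\cH)$.
\end{lemma}
\begin{proof}
Take a $(\frac1{20},\frac1{20})$-learner with $m$ examples and $q$ queries. Given $\mu$, draw $5m$ points from $\mu$ and query them. If at least $m$ are positive, run the learner on the first $m$ of these. Otherwise output $\emptyset$. This takes at most $5m+q$ queries.

Suppose $\mu(h)\ge9/10$. The number of negative draws has mean and variance at most $m/2$. By Chebyshev's inequality it exceeds $4m$ with probability less than $1/20$; for $m=0$ this is trivial. Given that the learner is run, its examples are i.i.d.\ from $\mu$ conditioned on $h$. So with probability at least $0.95^2>0.9$, the output lies in $h$ and has $\mu$-mass at least $0.95\cdot0.9>1/2$.
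\end{proof}

\subsection{Extracting Information That Predicts Fresh Examples}\label{sec:extract}
The next lemma is the main step. In its hypothesis, $Y$ need not be observable. In its conclusion, $T$ is computed from some blocks and is informative about a block that it has not seen.

Let $U_1,\dots,U_J$ be exchangeable given $W$. Call a variable $Y$ \emph{$n$-symmetric} if the law of $(W,Y,U_1,\dots,U_n)$ is invariant under permutations of $U_1,\dots,U_n$.

\begin{lemma}[Extraction from Exchangeable Blocks]\label{lem:blocks}
Let $s\ge1$ be an integer, $r=16s$, $J=sr+1$, and $R>1$. Suppose that some $J$-symmetric $Y$ has $g:=I(U_1;Y\mid W)>0$, with
\[ I(U_{\le J};Y\mid W)\le2g\qquad\text{and}\qquad H(U_1\mid W)<R^sg. \]
Then there are $j\le J$ and a variable $T$ computed from $(W,U_{<j})$ such that
\[ I(U_j;T\mid W)\ge g/r\qquad\text{and}\qquad I(U_{<j};T\mid W)\le r^{r+1}R\cdot I(U_j;T\mid W). \]
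\end{lemma}

\begin{proof}
Throughout, all information quantities are conditioned on $W$ and all maps may read $W$. We omit $W$ from the notation. Put $\rho=1/(4s)=4/r$.

\paragraph{A Maximal Witness.}
Call $a\in\{0,\dots,s\}$ \emph{attainable} if some $(J-ar)$-symmetric variable $Y$ satisfies
\[ I(U_1;Y)\ge R^ag\qquad\text{and}\qquad I(U_1;Y)\ge(\tfrac12-a\rho)\,I(U_{\le J-ar};Y). \]
By hypothesis, $0$ is attainable and $s$ is not. Choose an attainable $a$ for which $a+1$ is not attainable, and from now on let $Y$ be its witness. Write
\[ n=J-ar,\qquad\beta=\tfrac12-a\rho,\qquad\gamma=I(U_1;Y),\qquad c=I(U_{\le n};Y). \]
Then $R^ag\le\gamma\le c$ and $\beta c\le\gamma$. If $j\ge n-r$, a $j$-symmetric variable $Z$ is also $(n-r)$-symmetric, so it violates one of the two conditions for $a+1$. In either case,
\begin{equation}\label{eq:max}
I(U_j;Z)\le(\beta-\rho)\,I(U_{\le j};Z)+Rc.
\end{equation}

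\paragraph{Collecting Copies.}
Let $T_{n-r}$ be constant. For $j=n-r+1,\dots,n$, we construct $T_j$, computed from $U_{\le j}$, by appending posterior copies of $Y$ to $T_{j-1}$. Writing $c_j=I(U_{\le j};T_j)$, we will ensure that
\begin{equation}\label{eq:inv}
I(U_j;Y\mid T_j)\le\gamma-\rho c/2\qquad\text{and}\qquad c_j+Rc\le r\,(c_{j-1}+Rc).
\end{equation}
Let $t=\lceil2(c_{j-1}+Rc)/(\rho c)\rceil$. Draw posterior copies $Y_1,\dots,Y_t$ of $Y$ given $U_{\le j}$, with independent coins, and let $Z=(Y_1,\dots,Y_t)$. The conditional law of $Y$ is a symmetric function of $U_1,\dots,U_j$, so $Z$ is $j$-symmetric. By \eqref{eq:ci}, $I(U_{\le j};Z)\le tc$.

The variables $Z$ and $T_{j-1}$ are independent given $U_{\le j}$. Also $I(U_{\le j};T_{j-1})=c_{j-1}$, because $T_{j-1}$ is computed from $U_{<j}$. Hence \eqref{eq:ci} and \eqref{eq:max} give
\begin{align*}
\sum_{i=0}^{t-1}I(U_j;Y_{i+1}\mid T_{j-1},Y_{\le i})
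&=I(U_j;Z\mid T_{j-1})\le I(U_j;Z)+I(U_{\le j};T_{j-1}\mid Z)\\
&\le(\beta-\rho)tc+Rc+c_{j-1}\le(\beta-\rho/2)tc.
\end{align*}
Fix an index $i<t$ whose term is at most $(\beta-\rho/2)c\le\gamma-\rho c/2$, and set $T_j=(T_{j-1},Y_{\le i})$. Given $U_{\le j}$, the variables $Y$ and $Y_{i+1}$ have the same law, and each is independent of $T_j$. We may therefore replace $Y_{i+1}$ by $Y$ in this term, which proves the first half of \eqref{eq:inv}. The second half follows from
\[ c_j\le c_{j-1}+ic\le c_{j-1}+(r/2)(c_{j-1}+Rc). \]
Since $c_{n-r}=0$, we obtain $c_j\le r^rRc$ for every $j$.

\paragraph{Some Collection Predicts the Next Block.}
By the chain rule and \eqref{eq:inv},
\begin{align*}
\gamma=I(U_j;Y)&\le I(U_j;T_{j-1})+I(U_j;Y\mid T_{j-1})\\
&\le I(U_j;T_{j-1})+I(T_j;Y\mid T_{j-1})+I(U_j;Y\mid T_j)\\
&\le I(U_j;T_{j-1})+I(T_j;Y\mid T_{j-1})+\gamma-\rho c/2.
\end{align*}
Sum over the $r$ values of $j$. The terms $I(T_j;Y\mid T_{j-1})$ add up to $I(T_n;Y)$, which is at most $c$ by data processing. As $r\rho/2=2$, we get $\sum_jI(U_j;T_{j-1})\ge c$. So some $j$ has $I(U_j;T_{j-1})\ge c/r\ge g/r$. Together with $c_{j-1}\le r^rRc$, this shows that $T=T_{j-1}$ works.
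\end{proof}

\subsection{Reducing the Potential}
For a variable $W$ jointly distributed with $\Theta$, an integer $k\ge1$, and $\lambda>0$, define
\[ \Psi_{k,\lambda}(W)=\sup_Y\bigl\{I(X_k;Y\mid W)-\lambda I(\Theta;Y\mid W)\bigr\}. \]
Here $Y$ ranges over all variables jointly distributed with $(\Theta,W)$, and $X_k$ is fresh for $(W,Y)$. Clearly $0\le\Psi_{k,\lambda}(W)\le kd$. Using pairs $(T,Y)$ in the supremum and applying the chain rule shows that, for every $T$,
\begin{equation}\label{eq:drop}
\Psi_{k,\lambda}(W,T)\le\Psi_{k,\lambda}(W)-\bigl[I(X_k;T\mid W)-\lambda I(\Theta;T\mid W)\bigr].
\end{equation}
We fix the parameters
\[ s=\Bigl\lceil\sqrt{\tfrac{\log d}{\log\log d}}\,\Bigr\rceil,\quad r=16s,\quad J=sr+1,\quad R=d^{2/s},\quad\lambda=\frac1{2r^{r+1}R},\quad L=J^{\lceil\log(1/\lambda)\rceil}. \]
Then $\log(1/\lambda)=O(\sqrt{\log d\log\log d})$ and $\log L=O\bigl(\sqrt{\log d}\,(\log\log d)^{3/2}\bigr)$. In particular, $L\le d$ once $d$ exceeds an absolute constant. We may assume that it does, since we only use that the domain has at most $2^d$ points.

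\begin{lemma}[One Step]\label{lem:step}
If $\Psi_{k,\lambda}(W)>g\ge k$, then some $T$ computed from $W$ and at most $Lk$ fresh examples satisfies
\[ \Psi_{Lk,\lambda}(W,T)\le\Psi_{Lk,\lambda}(W)-g/(2r). \]
\end{lemma}
\begin{proof}
Take $Y$ whose value in $\Psi_{k,\lambda}(W)$ exceeds $g$, and let $f(n)=I(X_n;Y\mid W)$. Then $f$ is nondecreasing, $f(k)>g$, and $f(n)\le I(\Theta;Y\mid W)<f(k)/\lambda$ for all $n$. So $f$ cannot more than double at every step of the sequence $k,Jk,J^2k,\dots,Lk$. Choose $b\ge k$ with $Jb\le Lk$ and $f(Jb)\le2f(b)$.

Let $U_1,\dots,U_J$ be disjoint blocks of $b$ fresh examples. Then $Y$ is $J$-symmetric, and
\[ H(U_1\mid W)\le Lkd\le d^2g<R^sf(b). \]
Lemma~\ref{lem:blocks} gives $T$, computed from $(W,U_{<j})$, such that $G:=I(U_j;T\mid W)\ge g/r$ and
\[ \lambda I(\Theta;T\mid W)\le\lambda I(U_{<j};T\mid W)\le G/2. \]
The block $U_j$ is fresh for $(W,T)$ and has at most $Lk$ examples. Hence $I(X_{Lk};T\mid W)\ge G$ for fresh $X_{Lk}$, and \eqref{eq:drop} finishes the proof.
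\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
For every integer $k\ge1$, every summary can be extended, using $O(\Gamma(d)k)$ more examples, to a summary $W$ with $\Psi_{k,\lambda}(W)\le k$.
\end{lemma}
\begin{proof}
Let $t=\lfloor\sqrt{\log d/\log L}\rfloor\ge1$. For $0\le i\le t$, put $k_i=L^ik$ and $g_i=k_id^{i/t}$. Every summary satisfies $\Psi_{k_t,\lambda}\le g_t$.

For $i=t-1,\dots,0$, suppose that the current summary satisfies $\Psi_{k_{i+1},\lambda}\le g_{i+1}$. As long as $\Psi_{k_i,\lambda}>g_i$, extend it by Lemma~\ref{lem:step}. Each extension lowers the nonnegative quantity $\Psi_{k_{i+1},\lambda}$ by at least $g_i/(2r)$. So after at most $2rg_{i+1}/g_i=2rLd^{1/t}$ extensions we have $\Psi_{k_i,\lambda}\le g_i$. These choices depend on the laws of the variables and not on their values, so they are all made before any example is drawn.

At the end, $\Psi_{k,\lambda}\le g_0=k$. The number of examples used is at most
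\[ 2rt\,L^{t+1}d^{1/t}k=2^{O(\sqrt{\log d\log L})}k\le\Gamma(d)k.\qedhere \]
\end{proof}

\subsection{Small Potential Implies an Accurate Forecast}\label{sec:forecast}
A \emph{test} is a function on $\zo^d$ whose values lie in an interval of length one. We first bound the effect of replacing a variable by a posterior copy.

\begin{lemma}[Replacement by a Copy]\label{lem:copy}
Suppose that $(W,V)$ determines a nonempty list of at most $2^K$ tests $f_i$. Let $V'$ be a posterior copy of $V$ given $(W,X_n)$, and let $f'_i$ be the tests determined by $(W,V')$. Then $I(\Theta;V'\mid W)\le I(X_n;V\mid W)$, and
\[ \bigl|\E\max_iD(f_i)-\E\max_iD(f'_i)\bigr|\le2\sqrt{\bigl(I(\Theta;V\mid W)+K\bigr)/n}. \]
\end{lemma}
\begin{proof}
By the definition of a copy,
\[ I(\Theta,X_n;V'\mid W)=I(X_n;V'\mid W)=I(X_n;V\mid W)\le I(\Theta;V\mid W). \]
This gives the first claim, and also $I(X_n;V'\mid\Theta,W)\le I(\Theta;V\mid W)$.

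Let $\widehat D$ be the empirical distribution of $X_n$. Apply Fact~\ref{fact:info} with $B=(\Theta,W)$ and $Y=(V',i)$, first for an index $i$ maximizing $\widehat D(f'_i)$ and then for one maximizing $D(f'_i)$. The index adds at most $K$ bits, so
\[ \bigl|\E\max_i\widehat D(f'_i)-\E\max_iD(f'_i)\bigr|\le\sqrt{\bigl(I(\Theta;V\mid W)+K\bigr)/n}. \]
The same bound holds for the $f_i$, since $I(X_n;V\mid\Theta,W)=0$. Finally, $\E\max_i\widehat D(f_i)=\E\max_i\widehat D(f'_i)$, because $(W,X_n,V)$ and $(W,X_n,V')$ have the same law.
\end{proof}

Repeated copying now yields the linear dependence on $K$ that we need.

\begin{lemma}\label{lem:accurate}
Let $\xi>0$, suppose $\Psi_{k,1/2}(W)\le\xi$, and put $\nu=\E[D\mid W]$. If $W$ determines a nonempty list of at most $2^K$ tests $f_i$ with $\nu(f_i)=0$, then
\[ \E\max_iD(f_i)\le15\sqrt{K/k}+2\sqrt\xi. \]
\end{lemma}
\begin{proof}
Let $Y_0$ be an index maximizing $D(f_i)$. Let $Y_{j+1}$ be a posterior copy of $Y_j$ given $W$ and $k$ fresh examples. Put $c_j=I(\Theta;Y_j\mid W)$ and $a_j=\E D(f_{Y_j})$, so that $c_0\le K$. Lemma~\ref{lem:copy}, applied to the single test $f_{Y_j}$, and the hypothesis give
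\[ c_{j+1}\le I(X_k;Y_j\mid W)\le c_j/2+\xi\qquad\text{and}\qquad a_j\le a_{j+1}+2\sqrt{c_j/k}. \]
While $c_j>4\xi$ we have $c_{j+1}\le\frac34c_j$. So there is a first index $\ell$ with $c_\ell\le4\xi$, and
\[ a_0\le a_\ell+2\sqrt{K/k}\sum_{j\ge0}(3/4)^{j/2}\le a_\ell+15\sqrt{K/k}. \]
A fresh example $x$ has law $\nu$ given $W$, and $a_\ell=\E f_{Y_\ell}(x)$. Fact~\ref{fact:info} with $B=W$ and $n=1$ gives $a_\ell\le\sqrt{I(x;Y_\ell\mid W)}\le\sqrt{c_\ell}\le2\sqrt\xi$.
\end{proof}

\begin{theorem}[Forecasting]\label{thm:forecast}
Let $\alpha=1/100$, $v=\VC(\cH)$, and $K\ge1$. For every prior, a distribution $\mu$ with the following properties can be computed from $O(v+\Gamma(d)K)$ examples.
\begin{enumerate}
\item $\E\max_{h\in\cH}|\mu(h)-D(h)|\le\alpha$.
\item For every fixed rule that assigns to each distribution $\nu$ a nonempty family $\cF_\nu$ of at most $2^K$ sets, $\E\max_{F\in\cF_\mu}\bigl(\mu(F)-D(F)\bigr)\le\alpha$.
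\end{enumerate}
\end{theorem}
\begin{proof}
Start with a summary consisting of $O(v+1)$ examples, whose empirical distribution $\widehat D_0$ satisfies $\E\max_h|\widehat D_0(h)-D(h)|\le\alpha/2$ (Fact~\ref{fact:uc}). Let $k=\lceil(45/\alpha)^2K\rceil$ and $\xi=(\alpha/6)^2$. By Lemma~\ref{lem:descent}, extend this summary to $W$ with $\Psi_{k,\lambda}(W)\le k$.

Choose $V$ whose value in $\Psi_{k,1/2}(W)$ is nonnegative and within $\xi$ of the supremum. By \eqref{eq:drop}, $\Psi_{k,1/2}(W,V)\le\xi$. Moreover,
\[ \tfrac12I(\Theta;V\mid W)\le I(X_k;V\mid W)\le k+\lambda I(\Theta;V\mid W). \]
Since $\lambda\le1/4$, this gives $I(\Theta;V\mid W)\le4k$.

Write $\nu=\E[D\mid W,V]=\phi(W,V)$. Draw a posterior copy $V'$ of $V$ given $W$ and $n=\lceil(6/\alpha)^2(4k+K)\rceil$ fresh examples, and output $\mu=\phi(W,V')$. The total number of examples is as claimed.

For the second property, consider the tests $\nu(F)-\mathbf 1_F$ with $F\in\cF_\nu$. Lemma~\ref{lem:accurate}, applied to $(W,V)$, gives
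\[ \E\max_{F\in\cF_\nu}\bigl(\nu(F)-D(F)\bigr)\le2\alpha/3. \]
By Lemma~\ref{lem:copy}, replacing $V$ with $V'$ adds at most $2\sqrt{(4k+K)/n}\le\alpha/3$.

For the first property, note that $(W,\mu)$ and $(W,\nu)$ have the same law and that $W$ determines $\widehat D_0$. By Jensen's inequality,
\[ \E\max_h|\mu(h)-\widehat D_0(h)|=\E\max_h|\nu(h)-\widehat D_0(h)|\le\E\max_h|D(h)-\widehat D_0(h)|\le\alpha/2. \]
The triangle inequality completes the proof.
\end{proof}

\subsection{Purification Implies Learnability}\label{sec:learn}
Define the \emph{score} of an output $C$ to be $D(C)$ if $C\subseteq\hs$, and $-1$ otherwise. Let $p$ and $m_0$ be as in Theorem~\ref{thm:upper}.

\begin{lemma}[A Weak Learner]\label{lem:weak}
Some learner with $O(m_0)$ examples and at most $p$ queries has expected score at least $1/6$ for every $\hs\in\cH$ and every $D$ with $D(\hs)=1$.
\end{lemma}
\begin{proof}
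We first treat a fixed prior. The learner computes a forecast $\mu$ and returns the output $C$ of a $p$-query purifier for $\mu$. There are finitely many possible forecasts, and we draw the coins of their purifiers in advance, independently of everything else. Let $\mathcal E$ be the event that $C\subseteq\hs$ and $\mu(C)\ge1/2$. Set $F=C$ on $\mathcal E$, and $F=\emptyset$ otherwise. We give two ways to choose $\mu$ so that, with $\alpha=1/100$,
\begin{equation}\label{eq:need}
\E[D(\hs)-\mu(\hs)]\le\alpha\qquad\text{and}\qquad\E[\mu(F)-D(F)]\le\alpha.
\end{equation}

\paragraph{Using $O(v+\Gamma(d)(p+1))$ Examples.}
Take the forecast of Theorem~\ref{thm:forecast} with $K=p+1$. Its first property gives the first inequality. For fixed purifier coins, let $\cF_\nu$ consist of $\emptyset$ and the at most $2^p$ possible outputs of the purifier for $\nu$. Then $F\in\cF_\mu$. The second property, averaged over these coins, gives the second inequality.

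\paragraph{Using $O(1+\log|\cH|)$ Examples.}
Let $n=\lceil(1+\log|\cH|)/\alpha^2\rceil$, and let $x_1,\dots,x_n$ be examples. Since $\sum_{t<n}I(\hs;x_{t+1}\mid x_{\le t})\le\log|\cH|$, some fixed $t$ has a term at most $\alpha^2$. Take $\mu=\E[D\mid x_{\le t}]$, which is the conditional law of $x_{t+1}$. For fixed purifier coins, the sets $\hs$ and $F$ are determined by $(x_{\le t},\hs)$. Both inequalities follow from Fact~\ref{fact:info}, applied to the single point $x_{t+1}$ with $B=x_{\le t}$ and $Y=\hs$.

\paragraph{The Score.}
Since $D(\hs)=1$, \eqref{eq:need} and Markov's inequality give $\Pr[\mu(\hs)<9/10]\le1/10$. By Definition~\ref{def:pur}, $\Pr[\mathcal E]\ge0.8$. The expected score is therefore at least
\[ \E D(F)-\Pr[\mathcal E^c]\ge\tfrac12\Pr[\mathcal E]-\alpha-\Pr[\mathcal E^c]\ge0.19>1/6. \]

\paragraph{Removing the Prior.}
The budgets do not depend on the prior, and there are finitely many deterministic learners with these budgets. By the minimax theorem, for every finite set of pairs $(\hs,D)$, some mixture of these learners has expected score at least $1/6$ on each pair. The mixtures form a compact simplex, and each pair imposes a closed constraint. Hence one mixture satisfies all the constraints.
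\end{proof}

\subsection{Completing the Characterization}
The last ingredient is a routine amplification, proved in Appendix~\ref{app:boost}.

\begin{lemma}[Boosting]\label{lem:boost}
Suppose that a learner with $m\ge1$ examples and $q$ queries always has expected score at least $1/6$. For $\eps,\delta\in(0,\frac12]$, put $\ell=\log(\log(1/\eps)/\delta)$. Then there is an $(\eps,\delta)$-learner with $O(m\ell/\eps)$ examples and $O(q\ell\log(1/\eps))$ queries.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:upper}]
Lemmas~\ref{lem:weak} and~\ref{lem:boost} give Theorem~\ref{thm:upper}. Setting $\eps=\delta=1/20$ gives $M(\cH)=O(m_0+p)$, which implies both upper bounds in Theorem~\ref{thm:main}. The lower bound is Lemma~\ref{lem:lower} together with Fact~\ref{fact:vc}.
\end{proof}

\section{Proofs of Remaining Results}\label{sec:rest}
\subsection{Proof of Proposition~\ref{prop:Q} (Compression Size Leaves a Linear Gap)}
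\begin{proof}
We take $\mathcal B$ from \cite[Section 4.2]{HMVZ26}, where it is shown that $M(\mathcal B)=O(1)$. The domain is $[N]\times\zo$ with $N=2^{d-1}$, and the hypotheses are
\[ h_i=\{(x,0):x\ne i\}\cup\{(x,1):x\ge i\},\qquad i\in[N]. \]
Any $n$ points receive at most $n+1$ labelings, so $\VC(\mathcal B)=1$.

Consider a compression scheme of depth $t$ for $S=\{(x,0):x\text{ even}\}$, and a leaf reached by an odd index. The indices consistent with this leaf form either a singleton or an interval with at most $t$ elements deleted. None of them is even, so there are at most $t+1$ of them. Thus $2^t(t+1)\ge N/2$, and $Q(\mathcal B)=\Omega(d)$.

Now fix a set $A$ of $Q(\mathcal B)\ge10$ points, and let $\mathcal A=\{A\}\cup\{A\setminus\{a\}:a\in A\}$. This class has VC dimension one. Querying all of $A$ is always sufficient for compression, and it is necessary for $S=A$. So $Q(\mathcal A)=|A|=Q(\mathcal B)$.

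Run a $p$-query purifier for the uniform distribution on $A$ against the target $A$. A uniformly random $a\in A$ is output without being queried with probability at least $0.45-p/|A|$. On that event, the same run fails against $A\setminus\{a\}$. Hence $0.45-p/|A|\le0.1$, and Lemma~\ref{lem:lower} gives $M(\mathcal A)=\Omega(d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap} (The Overhead Cannot Be Removed)}
We distribute the bits of a hidden string so that every small set of examples misses many of them. The assignment of bits is the one in the basic broadcast encryption scheme of Fiat and Naor \cite{FN93}.

\begin{proof}
Let $m\ge2$, let $N=2^b$ be the least power of two with $N\ge4m^2$, and call the elements of $\zo^b$ \emph{users}. List the nonempty sets of at most $m+1$ users as $P_1,\dots,P_T$, in nondecreasing order of size. The domain has two kinds of points:
\begin{itemize}
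\item \emph{views} $x_u(\theta)=\bigl(u,(\theta_i)_{i:\,u\notin P_i}\bigr)$, where $u$ is a user and $\theta\in\zo^T$;
\item \emph{nodes}, which are the binary strings of length at most $T+b$.
\end{itemize}
A node \emph{matches} a view $x$ if it is a prefix of the concatenation $\theta u$ for some $\theta,u$ with $x_u(\theta)=x$. So a view of user $u$ prescribes every bit of a matching node, except at positions $i\le T$ with $u\in P_i$. The class $\cH$ consists of
\[ h_\theta=\{\text{all views}\}\cup\{\text{prefixes of }\theta\}\qquad\text{and}\qquad
g_x=\{\text{views other than }x\}\cup\{\text{nodes matching }x\}, \]
for all strings $\theta$ and views $x$. Embed the domain in $\zo^d$ with $d=T+b+2$, making unused points negative. Since $\log d=\Theta(m\log m)$, it suffices to show that $\VC(\cH)+\pur(\cH)=O(\log m)$ and $M(\cH)>m$.

\paragraph{VC Dimension.}
Split $\cH$ into $N+1$ subclasses: the hypotheses $h_\theta$, and, for each $u$, the hypotheses $g_{(u,y)}$. Within a subclass, the label of a point is constant or is determined by whether the parameter $\theta$ or $y$ has a given prefix. Sets defined by prefixes are nested or disjoint, so $n$ points receive at most $n+1$ labelings from each subclass. Shattering $n$ points thus requires $2^n\le(N+1)(n+1)$, and $\VC(\cH)=O(\log m)$.

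\paragraph{Purifying the Views.}
Fix $\mu$. If a node is negative, every view that it matches is positive. If a node is positive, every view that it does not match is positive. Let $w$ be the mass of the views whose labels are still unknown, and weigh each node by the mass of such views that it matches.

The empty node has weight $w$. Every node of length less than $T+b$ has a child of at least half its weight, and a node of full length matches just one view. So there is either a node of weight in $[w/3,2w/3]$ or an unknown view of mass greater than $2w/3$. Querying it reveals labels of mass at least $w/3$. After six queries, the unknown views have mass at most $(2/3)^6<0.1$. Output the views known to be positive.

\paragraph{Purifying the Nodes.}
Draw and query $99$ points from $\mu$. If none is a positive node, output no nodes. Otherwise let $z$ be a longest positive node in the sample. If the sampled positive nodes form a chain, output all prefixes of $z$; these are positive.

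If they do not form a chain, two of them first differ at some position $i$. The target is then $g_{(u,y)}$ with $i\le T$ and $u\in P_i$. Every nonempty $P_j\subsetneq P_i$ has $j<i$, and flipping bit $j$ of one of these two nodes gives a positive node exactly when $u\in P_j$. Binary search therefore finds $u$ with $\lceil\log(m+1)\rceil$ queries. Now $u$ and $z$ determine the labels of all nodes of length at most $|z|$. Output the positive ones.

To bound the mass missed, take $100$ independent points from $\mu$. Mark one longest positive node and one incomparable pair of positive nodes, whenever these exist. Each unmarked positive node is output when the procedure is run on the other $99$ points. By symmetry, the missed positive nodes have expected mass at most $3/100$. So with probability at least $0.9$ their mass is at most $0.3$. If the target has mass at least $0.9$, the whole output then has mass at least $0.9-0.1-0.3=1/2$. Thus $\pur(\cH)=O(\log m)$.

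\paragraph{Lower Bound for Learning.}
Suppose that a $(\frac1{20},\frac1{20})$-learner uses at most $m$ examples and $m$ queries. We may assume that it draws its examples first. Choose $\theta$ uniformly, and run the learner with target $h_\theta$ and the uniform distribution on the $N$ views $x_u(\theta)$. For an independent uniform user $u$, the output contains $x_u(\theta)$ with probability at least $0.95^2>0.9$. Consider three events.
\begin{enumerate}
\item Some example belongs to user $u$. This has probability at most $m/N$.
\item Some query is a view of user $u$, or a node that first differs from $\theta$ at a position $i$ with $u\in P_i$. This has probability at most $m(m+1)/N$.
\item Some queried node has $\theta$ as a prefix. At least $N-m$ of the sets $P_i$ contain all sampled users, so at least $N-m$ bits of $\theta$ remain independent and uniform given the examples and coins. The query tree is then fixed and contains fewer than $2^m$ queries. So this event has probability at most $2^{2m-N}$.
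\end{enumerate}
Now change the target to $g_{x_u(\theta)}$, and redraw each example of user $u$ uniformly from the other $N-1$ views of $\theta$. This is a valid learning instance. Outside the three events, all examples and answers are unchanged. So the learner outputs the negative point $x_u(\theta)$ with probability at least
\[ 0.9-m(m+2)/N-2^{2m-N}>1/20, \]
a contradiction. Hence $M(\cH)>m$.
\end{proof}

\begin{thebibliography}{HMVZ26}\small
\bibitem[Ale19]{Ale19} A. Alemi. Variational predictive information bottleneck. arXiv:1910.10831, 2019.
\bibitem[BBL05]{BBL05} S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.
\bibitem[BNS+16]{BNS16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.
\bibitem[DFH+15]{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
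\bibitem[Eld16]{Eld16} S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.
\bibitem[FN93]{FN93} A. Fiat, M. Naor. Broadcast encryption. \emph{CRYPTO}, 1993.
\bibitem[Heg95]{Heg95} T. Heged\H us. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
\bibitem[HMVZ26]{HMVZ26} S. Hanneke, A. Mehrotra, G. Velegkas, M. Zampetakis. What is learnable in Valiant's theory of the learnable? arXiv:2605.13840, 2026.
\bibitem[HR10]{HR10} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
\bibitem[Kiv95]{Kiv95} J. Kivinen. Learning reliably and with one-sided error. \emph{Mathematical Systems Theory}, 1995.
\bibitem[KLMZ17]{KLMZ17} D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem[Nat87]{Nat87} B. Natarajan. On learning Boolean functions. \emph{STOC}, 1987.
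\bibitem[NST23]{NST23} K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. arXiv:2305.15452, 2023.
\bibitem[RT12]{RT12} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[RZ16]{RZ16} D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem[Sha79]{Sha79} A. Shamir. How to share a secret. \emph{Communications of the ACM}, 1979.
\bibitem[Shv90]{Shv90} H. Shvaytser. A necessary condition for learning from positive examples. \emph{Machine Learning}, 1990.
\bibitem[SU15]{SU15} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem[TPB99]{TPB99} N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. \emph{Allerton}, 1999.
\bibitem[Val84]{Val84} L. Valiant. A theory of the learnable. \emph{Communications of the ACM}, 1984.
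\bibitem[XR17]{XR17} A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem[ZY98]{ZY98} Z. Zhang, R. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Transactions on Information Theory}, 1998.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:boost} (Boosting)}\label{app:boost}
We follow the two stages of \cite[Theorem 3.4]{HMVZ26}. Because our starting guarantee is weaker, we choose the voting threshold from the data.

\begin{proof}
\textbf{Confidence.} Fix $\eta\le1/2$ and run the learner independently $n=O(\log(1/\eta))$ times. By Hoeffding's inequality, the scores sum to at least $n/8$ with probability at least $1-\eta/2$. Assume that they do. Let $b$ be the number of outputs that contain a false positive, and let $N(x)$ be the number of outputs that contain $x$. Then $\E_{x\sim D}N(x)\ge b+n/8$, so $D(N>b)\ge1/8$. Every point with $N(x)>b$ is positive.

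By the Dvoretzky--Kiefer--Wolfowitz inequality, $O(\log(1/\eta))$ further examples estimate all the values $D(N\ge\tau)$ within $1/32$, with probability at least $1-\eta/2$. Output $\{N\ge\tau\}$ for the largest integer $\tau$ whose estimate is at least $3/32$. Then $\tau\ge b+1$. So with probability at least $1-\eta$, the output lies in $\hs$ and has mass at least $1/16$. This procedure uses $m_1=O(m\log(1/\eta))$ examples and $O(q\log(1/\eta))$ queries.

\medskip\noindent\textbf{Accuracy.} Put $\rho_t=(15/16)^t$, let $T$ be the least integer with $\rho_T\le\eps$, and set $\eta=\delta/(2T)$. Start with $C=\emptyset$. In stage $t=1,\dots,T$, draw $O((m_1+\log(1/\eta))/\rho_t)$ examples. If at least $m_1$ lie outside $C$, run the procedure above on the first $m_1$ of these and add its output to $C$. Given that it is run, its examples are i.i.d.\ from $D$ conditioned on the complement of $C$, which is again supported on $\hs$.

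If the uncovered mass exceeds $\rho_t$, a Chernoff bound shows that the procedure is run with probability at least $1-\eta$. A successful run adds no false positive and multiplies the uncovered mass by at most $15/16$. By induction and a union bound, with probability at least $1-2T\eta=1-\delta$, we have $C\subseteq\hs$ and $D(C)\ge1-\rho_t$ after every stage $t$. The stated costs follow from $T=O(\log(1/\eps))$ and $\sum_{t\le T}1/\rho_t=O(1/\eps)$.
\end{proof}

\end{document}
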